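# A Single Quadrature Rule for All Lipschitz Matrices on the Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lipschitz matrix $L$ determines how accurately a function can be integrated from $n$ evaluations, but the usual rule attaining this accuracy depends on $L$. We determine, up to logarithms, what a quadrature rule loses by not knowing $L$. On the cube of fixed dimension $m\ge2$ we construct one rule with at most $n$ nodes and positive weights whose worst-case error, simultaneously for all $L$, is
$$O\big(\log^2 n\,[\epsilon_n(L)+\|L\|\,n^{-1/2-1/m}]\big),$$
where $\epsilon_n(L)$ is the order of the optimal error when $L$ is known. Every rule incurs both terms on some rotation of $L$. The construction is random for $m\ge3$. For $m=2$ an explicit version is within a factor $O(\log n)$ of optimal for every $L$. In particular, Lipschitz ridge functions of unknown direction can be integrated at the rate $n^{-1/2-1/m}$ up to logarithms. This is polynomially better than the rate $n^{-1/2-1/(2m)}$ of point sets with optimal half-space discrepancy, and it is the optimal rate for quantizing the uniform measure in the max-sliced 1-Wasserstein distance. The rule is assembled from projective images of a lattice.

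## 1. Introduction

Averaging the output of a simulation over its inputs is a basic task of uncertainty quantification, and it becomes cheaper when the output varies mainly in a few directions. Hokanson and Constantine [11] encode such structure in a *Lipschitz matrix* and integrate using a design adapted to the metric this matrix defines. The matrix has to be found first, and they observe that estimates from random samples converge very slowly. Moreover, different outputs of one simulation have different matrices, and so call for different designs. Here we ask whether nodes and weights can be chosen once for all Lipschitz matrices. They can, at the cost of logarithms and one additional error term, which lies below the Monte Carlo rate.

### 1.1. Definition

Throughout, $m\ge2$, $n\ge 2$, $\mathcal D=[0,1]^m$, and $\mu$ is the uniform probability measure on $\mathcal D$. For $L\in\mathbb R^{m\times m}$ let
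$$\mathcal L(L)=\{f:\mathcal D\to\mathbb R:\ |f(x)-f(y)|\le\|L(x-y)\|\text{ for all }x,y\in\mathcal D\}.$$
A *rule* is a measure $Q=\sum_i w_i\delta_{x_i}$ with nodes in $\mathcal D$ and real weights summing to one. We write $\tau(f)=\int f\,d\tau$ for a signed measure $\tau$, and set
$$\operatorname{err}(Q;L)=\sup_{f\in\mathcal L(L)}|Q(f)-\mu(f)|.$$
If $\sigma_1\ge\dots\ge\sigma_m$ are the singular values of $L$, define
$$\epsilon_n(L)=\max_{1\le r\le m}\Big(\frac{\sigma_1\cdots\sigma_r}{n}\Big)^{1/r},\qquad E_n(L)=\epsilon_n(L)+\sigma_1n^{-1/2-1/m}.$$
The best $n$-point rule for a known $L$ has error of order $\epsilon_n(L)$ (Lemma 2.1).

The constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $m$. Unmarked norms are Euclidean or operator norms, and $\|\cdot\|_p$ is the $L^p$ norm of a function. We write $B$ for the closed unit ball and $\mathrm e(t)=\exp(2\pi it)$.

### 1.2. Main Results

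**Theorem 1.1.** *There is a rule $Q$ with at most $n$ nodes and positive weights such that*
$$\operatorname{err}(Q;L)\lesssim E_n(L)\log^2n\qquad\text{for every }L\in\mathbb R^{m\times m}.$$
*For $m=2$ there is an explicit such rule with $\operatorname{err}(Q;L)\lesssim\epsilon_n(L)\log n$ for every $L$.*

The first term of $E_n(L)$ dominates whenever $\sigma_2\ge\sigma_1n^{-2/m}$, and always when $m=2$. In these cases, knowing $L$ gains at most logarithmic factors.

The second term cannot be removed. Let $\mathcal S(L)$ be the closed convex hull, in the uniform norm, of the classes $\mathcal L(LO)$ with $O$ orthogonal.

**Theorem 1.2.** *For every $L$ and every rule $Q$ with at most $n$ nodes,*
$$\sup_O\operatorname{err}(Q;LO)\gtrsim E_n(L).$$
*Every deterministic integration algorithm using at most $n$ function values, even an adaptive and nonlinear one, has worst-case error $\gtrsim E_n(L)$ on $\mathcal S(L)$.*

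Thus one rule is optimal on all the classes $\mathcal S(L)$, up to $\log^2n$. We do not track the dependence of the constants on $m$, and our weights are not equal. Theorem 1.2 does not exclude a better nonlinear algorithm for functions known to lie in a single class $\mathcal L(LO)$.

### 1.3. Connection to Ridge Functions

For a unit vector $\theta$, the class $\mathcal L(\theta\theta^\top)$ consists of the ridge functions $g(\theta\cdot x)$ with $g$ 1-Lipschitz. Their integration error is governed by half-spaces. Put
$$\Delta_Q(\theta,t)=(Q-\mu)\{x:\theta\cdot x\le t\},\qquad \operatorname{disc}_p(Q)=\sup_{\|\theta\|=1}\|\Delta_Q(\theta,\cdot)\|_p .$$
Integration by parts gives $\operatorname{disc}_1(Q)=\sup_\theta\operatorname{err}(Q;\theta\theta^\top)$. For positive weights this is the *max-sliced 1-Wasserstein distance* [8] between $Q$ and $\mu$. At the other end, $\operatorname{disc}_\infty$ is the half-space discrepancy.

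**Theorem 1.3.** *Let $1\le p\le2$. Every rule with at most $n$ nodes has*
$$\operatorname{disc}_p(Q)\gtrsim n^{-1/2-1/(pm)}.$$
*The first rule of Theorem 1.1 can be chosen so that $\operatorname{disc}_p(Q)\lesssim n^{-1/2-1/(pm)}\log^2n$ for all these $p$.*

### 1.4. Comparison to Earlier Work

For unknown anisotropy along the coordinate axes, there are universal cubature formulas [10, 16] and universal recovery algorithms [1]. A Lipschitz matrix also leaves the axes unknown.

Independent random nodes treat all orientations alike. Up to logarithms, they attain $n^{-1/r}$ on projections of rank $r\ge2$ and $n^{-1/2}$ on projections of rank one [15]. The new content of Theorem 1.1 therefore concerns errors below $\sigma_1n^{-1/2}$.

For rank one, the best earlier upper bound we know comes from Matoušek's point sets [14], which have $\operatorname{disc}_\infty\lesssim n^{-1/2-1/(2m)}$. By the work of Beck [4] and Alexander [2], this exponent is optimal for half-spaces even in mean square. So the exponent at $p=2$ in Theorem 1.3 is classical. The theorem shows that it can be beaten for every $p<2$.

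Bobkov and Götze [6] proved that for probability measures on a fixed ball, the 1-Wasserstein distance is at most a constant times the max-sliced distance raised to the power $2/(m+2)$. This implies our lower bound for $p=1$ and positive weights. Our contribution is the matching construction.

We use several known ideas. Randomly shifted lattices go back to Kendall [12], and algebraic lattices with smooth weights to Frolov [10]. Lattices are known to have small discrepancy for polyhedra on average over rotations [7]. Independent choices in small cells are standard in discrepancy theory [5], as are multiscale bounds in the study of empirical measures [9].

### 1.5. Outline

A lattice rule fails on a ridge function aligned with a family of parallel lattice hyperplanes, because all of them contribute to the error. A projective map turns a parallel family into a fan, and a ridge function can align with only a thin part of a fan. The map also preserves hyperplanes, so the good average behavior of the lattice survives. This suffices in the plane. In higher dimensions we use many small patches with independent orientations, so that each direction is bad for only a few of them.

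Section 2 proves the lower bounds. Section 3 analyzes one patch, and Section 4 assembles the rule. Section 5 treats discrepancy.

## 2. Algorithm Complexity

Both terms of $E_n(L)$ come from functions that vanish at the nodes. For $L\ne0$ put
$$V(\epsilon)=\prod_{l=1}^m\max\{1,\sigma_l/\epsilon\}.$$
Then $V(\epsilon_n(L))=n$, and $V(\epsilon)\le n$ exactly when $\epsilon\ge\epsilon_n(L)$.

### 2.1. A Known Matrix

**Lemma 2.1.** *For any $n$ points of $\mathcal D$, some $f\in\mathcal L(L)$ vanishes at these points and has $\mu(f)\gtrsim\epsilon_n(L)$. Conversely, some rule with at most $n$ nodes, depending on $L$, has error $\lesssim\epsilon_n(L)$.*

*Proof.* Assume $L\neq0$ and write $\epsilon_n=\epsilon_n(L)$. Enclose $\mathcal D$ in a cube of side $\sqrt m$ aligned with the right singular vectors of $L$.

Let $r$ attain the maximum defining $\epsilon_n$. The set of $x\in\mathcal D$ with $\|L(x-x_i)\|\le c\epsilon_n$ has volume at most $m^{(m-r)/2}(2c)^r/n$. This is at most $1/(2n)$ for $c=m^{-m/2}/4$. Hence $f(x)=\min_i\|L(x-x_i)\|$ has $\mu(f)\ge c\epsilon_n/2$.

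For the converse, cut the $l$th side of the enclosing cube into $\lfloor\max\{1,\sigma_l/\epsilon_n\}\rfloor$ equal parts. This splits $\mathcal D$ into at most $n$ cells whose images under $L$ have diameter at most $2m\epsilon_n$. Use one node per cell, weighted by the volume of the cell. ∎

### 2.2. An Unknown Direction

**Lemma 2.2.** *For any $n$ points there is a smooth real function $g$, supported in $\mathcal D$ and vanishing at these points, such that $\mu(g)\gtrsim1$ and*
$$\int_{S^{m-1}}\Big(\int_0^\infty|r^m\hat g(r\theta)|^p\,dr\Big)^{1/p}d\theta\lesssim n^{1/2+1/(pm)},\qquad1\le p\le2.\tag{2.1}$$

*Proof.* Let $\rho=n^{1/m}$ and divide $\mathcal D$ into $\lceil2\rho\rceil^m$ equal cubes. At least half contain none of the points in their interior. Put a rescaled copy of a fixed nonnegative bump of height one inside each of these, and let $g$ be the sum. Then $\mu(g)\gtrsim1$, and Plancherel's theorem gives
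$$\int(1+\|\xi\|/\rho)^{4m}|\hat g(\xi)|^2d\xi\lesssim1 .$$
Factor
$$r^m\hat g(r\theta)=\big[r^{(m+1)/2}(1+r/\rho)^{-2m}\big]\cdot\big[r^{(m-1)/2}(1+r/\rho)^{2m}\hat g(r\theta)\big].$$
With $1/q=1/p-1/2$, the first factor has $L^q(0,\infty)$ norm $\lesssim\rho^{m/2+1/p}$. Hölder's inequality in $r$ and Cauchy–Schwarz in $\theta$ give (2.1). ∎

*Proof of Theorem 1.2.* Fix $n$ points and take $g$ from Lemma 2.2. By (2.1) with $p=1$,
$$b:=2\pi\int\|\xi\|\,|\hat g(\xi)|\,d\xi\lesssim n^{1/2+1/m}.$$
As in Barron's work [3], Fourier inversion writes $\sigma_1g/b$ as an average of the functions
$$\frac{\sigma_1\cos(2\pi\xi\cdot x+\arg\hat g(\xi))}{2\pi\|\xi\|},$$
with probability density $2\pi\|\xi\||\hat g(\xi)|/b$. Each is a $\sigma_1$-Lipschitz ridge function. It lies in $\mathcal L(LO)$ when $O$ maps $\xi/\|\xi\|$ to a leading right singular vector of $L$. Thus $\sigma_1g/b\in\mathcal S(L)$.

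Together with Lemma 2.1, this gives $f\in\mathcal S(L)$ that vanishes at the points and has $\mu(f)\gtrsim E_n(L)$. Apply this to the points an algorithm queries when every answer is zero. The algorithm cannot distinguish $f$ from $-f$, which proves the second claim. The first follows because the worst-case error of a rule on $\mathcal S(L)$ equals $\sup_O\operatorname{err}(Q;LO)$. ∎

*Proof of the lower bound in Theorem 1.3.* Since $Q-\mu$ has total mass zero,
$$(Q-\mu)\big(\mathrm e(r\theta\cdot x)\big)=-2\pi ir\int\Delta_Q(\theta,t)\,\mathrm e(rt)\,dt.$$
Take $g$ from Lemma 2.2 for the nodes of $Q$, and use Fourier inversion in polar coordinates. Hölder's inequality, the Hausdorff–Young inequality and (2.1) give
$$1\lesssim|(Q-\mu)(g)|\lesssim\operatorname{disc}_p(Q)\,n^{1/2+1/(pm)}.\qquad∎$$

## 3. A Lattice in Perspective

We now define the rule on one patch. We need two bounds on its error: one for every orientation, and a smaller one on average.

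### 3.1. Definition

Write $\bar k\in\mathbb R^{m-1}$ for $k\in\mathbb R^m$ with its first coordinate removed. Let
$$\Gamma=\{(s+t\sqrt2,\ s-t\sqrt2):s,t\in\mathbb Z\}\times\mathbb Z^{m-2}.$$
Every nonzero $k\in\Gamma$ satisfies
$$\|k\|\,\|\bar k\|\ge1,\qquad\text{and hence }\|k\|\ge1.\tag{3.1}$$
Indeed, either one of its last $m-2$ coordinates is a nonzero integer, or $|k_1k_2|=|s^2-2t^2|\ge1$. Let $\Lambda$ be the dual lattice of $\Gamma$.

Consider the projective map
$$\phi(y)=\frac{y}{4+y_1}.$$
It is bi-Lipschitz on $B$, where $\|\phi\|\le1/3$. For $y\in B$ put $k_y=k-(k\cdot\phi(y))e_1$. Then
$$\phi'(y)^\top k=\frac{k_y}{4+y_1},\qquad \tfrac23\|k\|\le\|k_y\|\le\tfrac43\|k\|.\tag{3.2}$$

For real $N\ge1$ and $\zeta\in\mathbb R^m/\Lambda$, define
$$\nu_{N,\zeta}=\sum_{y\in B:\ N\phi(y)\in\Lambda+\zeta}\frac{\operatorname{covol}\Lambda}{N^m|\det\phi'(y)|}\,\delta_y .$$
Its nodes are at mutual distance $\gtrsim1/N$, and its weights are $\asymp N^{-m}$. So it has $O(N^m)$ nodes and mass $O(1)$. For smooth $G$ supported in the interior of $B$, Poisson summation gives
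$$\nu_{N,\zeta}(G)-\int G\,dy=\sum_{k\in\Gamma\setminus\{0\}}\mathrm e(k\cdot\zeta)\int G(y)\,\mathrm e(-Nk\cdot\phi(y))\,dy.\tag{3.3}$$

### 3.2. Counting Aligned Frequencies

Near $y$, the $k$th term of (3.3) oscillates in the direction $k_y$. The following lemma says that these directions seldom align with a given line, whichever line is chosen.

**Lemma 3.1.** *For every unit vector $\theta$ and all $R,\beta>0$,*
$$\int_B\#\{k\in\Gamma\setminus\{0\}:\ \|k\|\le R,\ \operatorname{dist}(k_y,\mathbb R\theta)\le\beta\}\,dy\lesssim R\beta\,(1+R\beta)^{m-2}.$$

*Proof.* Let $\alpha=\|\bar\theta\|=\operatorname{dist}(e_1,\mathbb R\theta)$. Consider a shell $r/2<\|k\|\le r$, and call $k$ *active* if it is counted at some $y$.

If $k$ is active, then $\bar k$ lies within $\beta$ of the segment $\{t\bar\theta:|t|\le2r\}$. By (3.1), applied to differences, distinct $k$ in the shell have projections $\bar k$ at distance at least $1/(2r)$. The number of active $k$ is therefore
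$$\lesssim(1+\alpha r^2+\beta r)(1+\beta r)^{m-2}.$$
If there is an active $k$, then (3.1) also gives $1/r\le\|\bar k\|\le2\alpha r+\beta$. Thus the $1$ in the first factor can be dropped.

For fixed $k$, the values of $t$ with $\operatorname{dist}(k-te_1,\mathbb R\theta)\le\beta$ lie in an interval of length $2\beta/\alpha$. So $k$ is counted only when $\phi(y)$ lies in a slab of width $2\beta/(\alpha\|k\|)$. These $y$ have volume $\lesssim\min\{1,\beta/(\alpha r)\}$, where the minimum is read as $1$ if $\alpha=0$.

The shell therefore contributes
$$\lesssim(\alpha r^2+\beta r)(1+\beta r)^{m-2}\min\{1,\beta/(\alpha r)\}\le2\beta r(1+\beta r)^{m-2}.$$
Sum over $r=R,R/2,R/4,\dots$ ∎

### 3.3. Error Bound for One Patch

Let $\psi$ and $\kappa$ be smooth functions supported in $\frac12B$ and $2B$ respectively, whose derivatives of orders $0$ to $2m$ are $O(1)$. Let $W\in\mathbb R^{m\times m}$, and let $a_1\ge\dots\ge a_m\ge1$ be the eigenvalues of $(I+W^\top W)^{1/2}$. For orthogonal $O$ and $z\in\mathbb R^m$ define
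$$G_z(y)=\psi(Oy)\,\kappa(WOy-z),\qquad U(z)=\nu_{N,\zeta}(G_z)-\int G_z\,dy.$$

**Lemma 3.2.** *For every $O$ and $\zeta$,*
$$\|U\|_1\lesssim\min\Big\{1,\ \frac{a_1a_2}{N^2},\ \Big(\frac{a_1}N\Big)^{2m}\Big\},\qquad\|U\|_\infty\lesssim\frac1N.\tag{3.4}$$
*If $O$ and $\zeta$ are independent and Haar distributed, then $\mathbb EU=0$ and*
$$\mathbb E\|U\|_1\lesssim\frac{a_1\cdots a_m}{N^m},\qquad\mathbb E\|U\|_2^2\lesssim N^{-m}\min\{1,a_1/N\}^m.\tag{3.5}$$

*Proof.* Put $A_0=(I+W^\top W)^{-1/2}$ and $A=O^\top A_0O$. Then $\|A\|\le1$, $\|WOA\|\le1$, and $\det A=(a_1\cdots a_m)^{-1}$. Define
$$S(y)=\sum_{k\in\Gamma\setminus\{0\}}(1+N\|Ak_y\|)^{-2m},\qquad Y_z=\{y\in B:\|WOy-z\|\le3\}.$$

*Reduction to $S$.* Fix $y\in Y_z$. The function $u\mapsto G_z(y+Au)$ has derivatives $O(1)$ up to order $2m$. It is supported in $6B$, because $\|u\|^2=\|Au\|^2+\|WOAu\|^2$. Since $\phi$ is projective, we have the exact identity
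$$\phi(y+Au)=\phi(y)+\phi'(y)A\,\frac{u}{1+d\cdot u},\qquad d=\frac{Ae_1}{4+y_1}.$$
Here $\|d\|\le1/3$, and $3/5\le1+d\cdot u\le5/3$ on the support.

Substitute $w=u/(1+d\cdot u)$, whose inverse is $u=w/(1-d\cdot w)$. Up to a phase, the $k$th integral in (3.3) becomes $\det A$ times a Fourier transform evaluated at $NA\phi'(y)^\top k$. The function being transformed is supported in $10B$ and has derivatives $O(1)$ up to order $2m$. By (3.2), the integral has modulus
$$\lesssim\det A\,(1+N\|Ak_y\|)^{-2m}.$$
Now (3.3) and Parseval's identity in $\zeta$ give $\mathbb E_\zeta U=0$ and
$$|U(z)|\lesssim\det A\ S(y),\qquad\mathbb E_\zeta|U(z)|^2\lesssim(\det A)^2S(y)\qquad(y\in Y_z).\tag{3.6}$$

If $G_z(y^*)\ne0$ for some $y^*$, then $Y_z\supseteq y^*+\frac12AB$, so $Y_z$ has volume $\gtrsim\det A$. Average (3.6) over $y\in Y_z$ and integrate in $z$. Each $y$ belongs to $Y_z$ for a set of $z$ of volume $O(1)$, so
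$$\|U\|_1\lesssim\int_BS,\qquad\mathbb E_\zeta\|U\|_2^2\lesssim\det A\int_BS.\tag{3.7}$$

*Every orientation.* The bound $\|U\|_1\lesssim1$ holds because $\nu_{N,\zeta}$ has bounded mass. Since $\|Ak_y\|\ge2\|k\|/(3a_1)$, we have $S\lesssim(a_1/N)^{2m}$, which gives the third bound on $\|U\|_1$.

For the second we may assume $a_1a_2\le N^2$. Let $\theta$ be a unit eigenvector of $A^{-1}$ for $a_1$. If $N\|Ak_y\|\le t$, then
$$\|k\|\le\frac{3ta_1}{2N},\qquad\operatorname{dist}(k_y,\mathbb R\theta)\le\frac{ta_2}N.$$
For $t\ge1$, Lemma 3.1 bounds the integral over $B$ of the number of such $k$ by $O(t^{2m-2}a_1a_2/N^2)$. Summing over $t=1,2,4,\dots$ with weights $t^{-2m}$ gives $\int_BS\lesssim a_1a_2/N^2$.

For the uniform bound, if $a_1\le N$ then (3.6) gives $|U|\lesssim a_1^{-1}(a_1/N)^{2m}\le1/N$. If $a_1>N$, then $G_z$ is supported in the intersection of $B$ with a slab of width $12/N$. This set has volume $O(1/N)$ and contains $O(N^{m-1})$ nodes. This proves (3.4).

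*Random orientation.* Let $\omega(r)=\mathbb E(1+r\|A_0\vartheta\|)^{-2m}$, with $\vartheta$ uniform on the sphere. This function is decreasing, so (3.2) gives
$$\mathbb ES(y)\le\sum_{k\ne0}\omega(2N\|k\|/3).$$
The open balls of radius $1/2$ about the nonzero $k\in\Gamma$ are disjoint. On the ball about $k$ we have $1/2\le\|\xi\|\le3\|k\|/2$. Hence
$$\mathbb ES(y)\lesssim\int_{\|\xi\|\ge1/2}\big(1+\tfrac49N\|A_0\xi\|\big)^{-2m}d\xi\lesssim\frac{\min\{1,a_1/N\}^m}{N^m\det A}.$$
The last step substitutes $w=\frac49NA_0\xi$, for which $\|w\|\ge2N/(9a_1)$. Inserting this in (3.7) proves (3.5). ∎

## 4. Design of the Rule

We may assume that $n$ exceeds a constant depending on $m$, since for smaller $n$ a single node satisfies all the claimed upper bounds.

### 4.1. Assembling the Patches

For a small constant $c>0$, set
$$N=c\,n^{1/(2m-2)},\qquad h=\big(1+\lceil N^{(m-2)/m}\rceil\big)^{-1}.$$
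We use about $h^{-m}$ patches of size $h$, each with about $N^m$ nodes. The parameters satisfy
$$h^m\asymp N^{2-m},\qquad\frac hN\asymp n^{-1/m},\qquad\frac{h^m}N\asymp n^{-1/2},\qquad \frac{h}{N^m}\asymp\frac{h^{m+1}}{N^2}\asymp n^{-1/2-1/m}.\tag{4.1}$$
The last relation balances the average error of all patches against the worst error of one. Also $N^{-2m}\lesssim1/n$.

The patches must shrink near the boundary. In $(0,1)$ take the breakpoints $h,2h,\dots,1-h$, together with $2^{-l}h$ and $1-2^{-l}h$ for $l\ge1$. Adjacent gaps differ in length by a factor of at most two. To each breakpoint assign a function that rises from $0$ to $1$ on the gap to its left and falls to $0$ on the gap to its right. Use rescaled copies of one smooth step and its complement, so that these functions sum to one.

Their tensor products $\chi_i$ form a partition of unity on $(0,1)^m$. Each is supported in a box with center $x_i^0$, sides at most $2h$, and volume $(2h)^mt_i$, where $t_i\le1$. Summing a geometric series in each coordinate gives
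$$\sum_it_i^{1/4}\lesssim h^{-m}.$$
Let $D_i$ be $\sqrt m$ times the diagonal matrix of the side lengths, and put
$$v_i=\det D_i,\qquad\psi_i(y)=\chi_i(x_i^0+D_iy),\qquad N_i=Nt_i^{1/(4m)}.$$
Then $\psi_i$ satisfies the assumptions of Section 3.3. For $0\le q\le2m$,
$$v_iN_i^{-q}\lesssim t_i^{1/2}h^mN^{-q},\qquad\sum_iv_iN_i^{-q}\lesssim N^{-q}.\tag{4.2}$$
Discard the boxes with $N_i<1$. Finitely many remain. By (4.2) with $q=2m$, the discarded boxes have total volume $O(1/n)$.

For each remaining box choose $O_i$ and $\zeta_i$, all independent and Haar distributed. Define
$$Q_i(f)=v_i\int\psi_i(O_iy)\,f(x_i^0+D_iO_iy)\,d\nu_{N_i,\zeta_i}(y),\qquad\tau_i=Q_i-\chi_i\mu,\qquad\tau=\sum_i\tau_i.$$
The nodes of positive weight lie in $\mathcal D$. Their number is
$$\lesssim\sum_iN_i^m\lesssim(N/h)^m\lesssim N^{2m-2},$$
with constants independent of $c$. Fix $c$ so that this number is at most $n$.

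By (3.4) with $W=0$ and $\int\kappa=1$, we have $|\tau_i(1)|\lesssim v_iN_i^{-2m}$. So $\sum_iQ_i$ has mass $1+O(1/n)$. Our rule $Q$ is $\sum_iQ_i$ divided by its mass. In total variation,
$$\|Q-\mu-\tau\|_{TV}\lesssim1/n,\qquad\|\tau\|_{TV}\lesssim1.\tag{4.3}$$

### 4.2. Separating Scales

Fix a smooth probability density $\eta$ supported in $B$. Put $\eta_j=2^{jm}\eta(2^j\cdot)$ for $j\ge0$, and $\eta_{-1}=0$. Define $\kappa_j$ by $\eta_j+\eta_{j-1}=2^{jm}\kappa_j(2^j\cdot)$. Each $\kappa_j$ satisfies the assumptions of Section 3.3. Given $L$ with $\|L\|=1$, set
$$T_j\tau(z)=\int\kappa_j(2^jLx-z)\,d\tau(x).$$
For bounded continuous $F$ on $\mathbb R^m$, let $u_j=F*(\eta_j-\eta_{j-1})$. The sum of the terms $(\eta_j-\eta_{j-1})*(\eta_j+\eta_{j-1})$ telescopes, so
$$\tau\big((F*\eta_J*\eta_J)\circ L\big)=\sum_{j=0}^J\int u_j(2^{-j}z)\,T_j\tau(z)\,dz.\tag{4.4}$$

After subtracting a constant, any $f\in\mathcal L(L)$ equals $F\circ L$, where $F$ is 1-Lipschitz on $\mathbb R^m$ and $|F|\le\sqrt m$. To obtain $F$, extend it from $L\mathcal D$ by McShane's formula and truncate its values. Then $\|u_j\|_\infty\lesssim2^{-j}$ and $\|F-F*\eta_J*\eta_J\|_\infty\le2^{1-J}$.

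Let $J$ be the largest integer with $2^{-J}\ge\epsilon_n(L)$. Since $1/n\le\epsilon_n(L)\le1$, we have $0\le J\le\log_2n$. By (4.3) and (4.4),
$$\operatorname{err}(Q;L)\lesssim\epsilon_n(L)+\sum_{j=0}^J2^{-j}\|T_j\tau\|_1.\tag{4.5}$$

Write $\epsilon=2^{-j}$. Up to translation, $T_j\tau_i$ is $v_i$ times the function $U$ of Lemma 3.2, with $W=LD_i/\epsilon$ and with $N_i$ in place of $N$. Since $\|D_i\|\lesssim h$,
$$a_l\lesssim\max\{1,h\sigma_l/\epsilon\}.\tag{4.6}$$

**Lemma 4.1.** *Let $\|L\|=1$ and $0\le j\le J$. For every choice of $O_i$ and $\zeta_i$,*
$$\epsilon\|T_j\tau_i\|_1\lesssim t_i^{1/2}E_n(L).\tag{4.7}$$
*Moreover,*
$$\epsilon\,\mathbb E\|T_j\tau\|_1\lesssim E_n(L).\tag{4.8}$$

*Proof.* We use (4.1), (4.2) and (4.6) throughout. If $\epsilon>h$, then $a_1\lesssim1$, and (3.4) gives $\|T_j\tau_i\|_1\lesssim v_iN_i^{-2m}$. Both claims follow. So assume $\epsilon\le h$.

We first prove (4.7). If $\epsilon>h\sigma_2$, then $a_1a_2\lesssim h/\epsilon$, and (3.4) gives
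$$\epsilon\|T_j\tau_i\|_1\lesssim hv_iN_i^{-2}\lesssim t_i^{1/2}n^{-1/2-1/m}.$$
If $\epsilon\le h\sigma_2$, then $a_1a_2\lesssim h^2\sigma_2/\epsilon^2$. Using $\min\{1,s\}\le\sqrt s$ in (3.4),
$$\epsilon\|T_j\tau_i\|_1\lesssim h\sqrt{\sigma_2}\,v_iN_i^{-1}\lesssim t_i^{1/2}\sqrt{\sigma_2/n}\le t_i^{1/2}\epsilon_n(L).$$

We now prove (4.8). If $\epsilon>\sigma_2$, then $a_1\cdots a_m\lesssim h/\epsilon$. The triangle inequality and (3.5) give
$$\epsilon\,\mathbb E\|T_j\tau\|_1\lesssim h\sum_iv_iN_i^{-m}\lesssim n^{-1/2-1/m}.$$
If $\epsilon\le\sigma_2$, we use cancellation between patches. The functions $T_j\tau_i$ are independent and centered, so by (3.5)
$$\mathbb E\|T_j\tau\|_2^2\lesssim\sum_iv_i^2N_i^{-m}\lesssim(h/N)^m\asymp1/n.$$
They are all supported in $\epsilon^{-1}L\mathcal D+2B$, which has volume $\lesssim V(\epsilon)$. By Cauchy–Schwarz,
$$\epsilon\,\mathbb E\|T_j\tau\|_1\lesssim\sqrt{\epsilon^2V(\epsilon)/n}.$$
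The function $\epsilon^2V(\epsilon)$ is nonincreasing on $(0,\sigma_2]$, and $\epsilon_n(L)\le\epsilon\le\sigma_2$. So the right side is at most $\epsilon_n(L)$. ∎

### 4.3. All Matrices at Once

We use the following consequence of an inequality of Talagrand [13, Thm. 6.21]. Let $X_i$ be finitely many independent centered random vectors in a separable Banach space, with $\|X_i\|\le b$. Then, for an absolute constant $C$ and all $t>0$,
$$\mathbb P\Big\{\Big\|\sum_iX_i\Big\|>Ct\Big(b+\mathbb E\Big\|\sum_iX_i\Big\|\Big)\Big\}\le2e^{-t}.\tag{4.9}$$

*Proof of Theorem 1.1.* By homogeneity it suffices to treat $\|L\|=1$. Choose a $1/n$-net of these matrices in the operator norm, with at most $(3n)^{m^2}$ members. For each member and each $j\le J$, apply (4.9) in $L^1(\mathbb R^m)$ to $X_i=2^{-j}T_j\tau_i$. Take $t$ to be a sufficiently large multiple of $\log n$.

By Lemma 4.1 and a union bound, with probability at least $3/4$ every term in (4.5) is $\lesssim E_n(L)\log n$, for every member of the net. This proves the bound on the net.

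Given any $L$ of norm one, take $L'$ in the net with $\|L-L'\|\le1/n$. Comparing $F\circ L$ with $F\circ L'$ gives
$$\operatorname{err}(Q;L)\le\operatorname{err}(Q;L')+2\sqrt m/n.$$
Write $\epsilon_n=\epsilon_n(L)\ge1/n$. The singular values of $L'$ satisfy $\sigma_l'\le\sigma_l+\epsilon_n$, so
$$\max\{1,\sigma_l'/(2\epsilon_n)\}\le\max\{1,\sigma_l/\epsilon_n\}.$$
Multiplying over $l$ shows that $\epsilon_n(L')\le2\epsilon_n(L)$. The first claim follows.

If $m=2$, then $h=1/2$ and $\sum_it_i^{1/2}\lesssim1$. Take $O_i=I$ and $\zeta_i=0$. Summing (4.7) over $i$ and using (4.5) gives $\operatorname{err}(Q;L)\lesssim E_n(L)\log n$ for every $L$. In this case $E_n(L)\le2\epsilon_n(L)$. ∎

## 5. Discrepancy

It remains to show that the same rule is nearly optimal for $\operatorname{disc}_2$. The other exponents then follow by interpolation.

*Proof of the upper bound in Theorem 1.3.* The case $p=1$ is Theorem 1.1, since $\epsilon_n(\theta\theta^\top)=1/n$.

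For $p=2$, duality gives
$$\|\Delta_Q(\theta,\cdot)\|_2=\sup_g\big|(Q-\mu)(g(\theta\cdot x))\big|,$$
where $g(0)=0$, $\|g'\|_2\le1$, and $g'$ is supported in $[-\sqrt m,\sqrt m]$. Such $g$ are uniformly bounded and satisfy $|g(s)-g(t)|\le|s-t|^{1/2}$.

Apply (4.4) with $L=e_1\theta^\top$, $F(z)=g(z_1)$, and $J=\lceil2\log_2n\rceil$. The function $T_j\tau$ is supported where $|z_1|\le2^j\sqrt m+2$ and $\|\bar z\|\le2$. On this set $u_j(2^{-j}\cdot)$ has $L^2$ norm $\lesssim2^{-j/2}$. For $j\ge1$ this follows from $\|g(\cdot+s)-g\|_2\le|s|$, and for $j=0$ from boundedness. With (4.3), we obtain
$$\|\Delta_Q(\theta,\cdot)\|_2\lesssim\frac1n+\sum_{j=0}^J2^{-j/2}\|T_j\tau\|_2.\tag{5.1}$$

Put $\epsilon=2^{-j}$. Since $L$ has rank one, $a_2=1$. We bound one patch using $\|U\|_2^2\le\|U\|_\infty\|U\|_1$ and (3.4), and the whole sum using independence and (3.5). If $\epsilon\le h$, then $a_1\lesssim h/\epsilon$, and
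$$\epsilon\|T_j\tau_i\|_2^2\lesssim hv_i^2N_i^{-3}\lesssim(h/N)^{m+1},\qquad\epsilon\,\mathbb E\|T_j\tau\|_2^2\lesssim h\sum_iv_i^2N_i^{-m-1}\lesssim(h/N)^{m+1}.$$
If $\epsilon>h$, then $a_1\lesssim1$, and both quantities are
$$\lesssim\sum_iv_i^2N_i^{-2m}\lesssim h^mN^{-2m}\lesssim(h/N)^{m+1},$$
where the last step uses $h\gtrsim1/N$. Recall that $(h/N)^{m+1}\asymp n^{-1-1/m}$.

Apply (4.9) in $L^2(\mathbb R^m)$, and take a union bound over $j$ and over an $n^{-2}$-net of directions. With probability at least $3/4$, the right side of (5.1) is $\lesssim n^{-1/2-1/(2m)}\log^2n$ throughout the net. By the Hölder continuity of $g$, passing to an arbitrary direction adds $O(1/n)$.

With probability at least $1/2$, this event and the event in the proof of Theorem 1.1 both hold. The inequality $\|\Delta\|_p\le\|\Delta\|_1^{2/p-1}\|\Delta\|_2^{2-2/p}$ completes the proof. ∎

Two corollaries follow. The first explains why minimizing half-space discrepancy cannot give the optimal rate for ridge functions.

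**Corollary 5.1.** *Every rule with at most $n$ nodes satisfies*
$$\operatorname{disc}_1(Q)\,\operatorname{disc}_\infty(Q)\gtrsim n^{-1-1/m}.$$
*Thus a rule with $\operatorname{disc}_\infty\lesssim n^{-1/2-1/(2m)}$ has $\operatorname{disc}_1\gtrsim n^{-1/2-1/(2m)}$, and a rule satisfying Theorem 1.1 has $\operatorname{disc}_\infty\gtrsim n^{-1/2}/\log^2n$.*

*Proof.* Combine $\operatorname{disc}_2^2\le\operatorname{disc}_1\operatorname{disc}_\infty$ with the lower bound in Theorem 1.3. ∎

**Corollary 5.2.** *Suppose that for all pairs of probability measures on $\mathcal D$, the 1-Wasserstein distance is at most a constant times the max-sliced distance raised to a power $\alpha>0$. Then $\alpha\le2/(m+2)$. Hence the exponent of Bobkov and Götze [6] for compactly supported measures is optimal.*

*Proof.* For the rule of Theorem 1.1, the 1-Wasserstein distance to $\mu$ is $\operatorname{err}(Q;I)$, which is $\gtrsim n^{-1/m}$ by Lemma 2.1. The max-sliced distance is $\lesssim n^{-(m+2)/(2m)}\log^2n$. Let $n\to\infty$. ∎

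## References

[1] B. Adcock and A. Gupta, *Universal, sample-optimal algorithms for recovery of anisotropic functions from i.i.d. samples*, arXiv:2604.07660, 2026.

[2] R. Alexander, *Geometric methods in the study of irregularities of distribution*, Combinatorica, 10 (1990).

[3] A. R. Barron, *Universal approximation bounds for superpositions of a sigmoidal function*, IEEE Trans. Inform. Theory, 39 (1993).

[4] J. Beck, *On a problem of K. F. Roth concerning irregularities of point distribution*, Invent. Math., 74 (1983).

[5] J. Beck and W. W. L. Chen, *Irregularities of Distribution*, Cambridge University Press, 1987.

[6] S. G. Bobkov and F. Götze, *Quantified Cramér–Wold continuity theorem for the Kantorovich transport distance*, arXiv preprint, 2024.

[7] L. Brandolini, L. Colzani, and G. Travaglini, *Average decay of Fourier transforms and integer points in polyhedra*, Ark. Mat., 35 (1997).

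[8] I. Deshpande et al., *Max-sliced Wasserstein distance and its use for GANs*, Proc. CVPR, 2019.

[9] R. M. Dudley, *The speed of mean Glivenko–Cantelli convergence*, Ann. Math. Statist., 40 (1969).

[10] K. K. Frolov, *Upper error bounds for quadrature formulas on function classes*, Dokl. Akad. Nauk SSSR, 231 (1976).

[11] J. M. Hokanson and P. G. Constantine, *A Lipschitz matrix for parameter reduction in computational science*, arXiv preprint, 2019.

[12] D. G. Kendall, *On the number of lattice points inside a random oval*, Quart. J. Math., 19 (1948).

[13] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, 1991.

[14] J. Matoušek, *Tight upper bounds for the discrepancy of half-spaces*, Discrete Comput. Geom., 13 (1995).

[15] J. Niles-Weed and P. Rigollet, *Estimation of Wasserstein distances in the spiked transport model*, Bernoulli, 28 (2022).

[16] V. Temlyakov, *Multivariate Approximation*, Cambridge University Press, 2018.
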